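# On the stability of information-minimizing splits for unsupervised classification via decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splits of a decision-tree node are scored by order-$\alpha$ mutual information, with finite alphabets and under the true class distributions. It is shown that if the children of a split overlap in mass $\omega$, then the best split has at least $1+c_\alpha\omega^{\max\{2,1/\alpha\}}$ times its information gain, where $c_\alpha>0$ depends only on $\alpha\in(0,\infty)$. The exponent is optimal at every order, and the best constant for Shannon information is $2/\log 2$.

## 1. Introduction

Decision trees offer a simple way to cluster unlabeled objects: the collection is divided into two groups, each as homogeneous as possible, and the step is repeated inside each group. When the objects belong to latent classes, no step should cut through a class, since later steps cannot repair the damage. Karakos et al. (2008) proved that, under the true distributions, every split that minimizes a strictly concave functional of the class proportions has children with *disjoint supports*. Their motivating functional was the order-$\alpha$ mutual information. Two difficulties remain. This functional need not be strictly concave, as we show in Section 4. Moreover, splits are computed in practice by heuristics such as that of Chou (1991), and the theorem says nothing about a split that is only nearly optimal.

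The structure of exact optima is well understood. Burshtein et al. (1992) and Coppersmith et al. (1999) describe optimal partitions for concave impurities by separating hyperplanes, and Breiman (1996) identifies the best allocation of classes for the Gini and entropy criteria. Kurkoski and Yagi (2014) and Nguyen and Nguyen (2019) show that optimal quantizers can be taken deterministic. These results do not quantify the loss caused by cutting a class. Quantitative results of two other kinds are known. Stability theorems for $k$-means (Meilă, 2006; Ostrovsky et al., 2012) place good clusterings near the optimal one, but only for well-separated data. Strong data processing inequalities (Ahlswede and Gács, 1976) and the bounds of Bhatt et al. (2021) compare the information kept by a quantizer with the information present *before* quantization.

Here we compare an arbitrary split with the *best* split. Let $G$ and $G^*$ be their order-$\alpha$ information gains, and let $\omega$ be the mass that must change sides to make the supports of the given split disjoint. For finite alphabets and every $\alpha\in(0,\infty)$, we prove that

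$$G^*\ge\big(1+c_\alpha\,\omega^{\max\{2,1/\alpha\}}\big)\,G .$$

The constant does not depend on the class distributions, their separation, their proportions or the alphabet sizes, and the exponent cannot be lowered. For $\alpha=1$ we also find the best constant. In that case the result says that, for every Markov chain $X-Y-Z$ on finite alphabets with $Z$ binary, there is a binary function $f$ such that

$$I(X;f(Y))\ge\Big(1+\frac{2\omega^2}{\log 2}\Big)I(X;Z),$$

where $\omega$ is the least probability of error in guessing $Z$ from $Y$. We know of no earlier bound of this type.

Section 2 fixes notation and lists the facts that we quote, and Section 3 formulates the splitting problem. Section 4 gives examples that limit what can be true. Section 5 proves the matching inequalities and derives their consequences for approximate and multiway splits.

The central observation is that *the gain of a split and the penalty for its overlap are controlled by the same Hellinger distances*, so that the separation of the classes cancels from their ratio.

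## 2. Mathematical preliminaries

The feature alphabet $\mathcal X$ and the label alphabet $\mathcal Y$ are finite, and logarithms are natural. We write $W$ for a $\mathcal Y\times\mathcal X$ stochastic matrix and $W_y$ for its rows. For nonnegative vectors, $|u|$ is the sum of the entries of $u$, while $u\wedge v$ and $u\vee v$ are the coordinatewise minimum and maximum. For $t\in[0,1]$ we put $\bar t=1-t$.

The Rényi divergence of order $\alpha\in(0,\infty)$ between probability mass functions (pmfs) is

$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_x p(x)^\alpha q(x)^{1-\alpha},$$

with $D_1$ the Kullback–Leibler divergence. The binary version of $D_1$ is denoted by $d(\pi\|\tau)$. The order-$\alpha$ mutual information (Csiszár, 1995), also called the Augustin information, is

$$I_\alpha(P;W)=\min_q\sum_yP(y)D_\alpha(W_y\|q).$$

For nonnegative vectors, let $h(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2$. Then $\sqrt h$ is a metric, and on pmfs it dominates the total variation distance $\frac12\sum_x|p(x)-q(x)|$. Throughout,

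$$\kappa=\max\{2,1/\alpha\},\qquad \mu=\frac1{\kappa-1},\qquad\beta=\max\{\alpha,1\}.$$

We use the following known properties.

**(P1)** $D_\alpha(p\|q)$ is positive unless $p=q$, convex in $q$, and nondecreasing in $\alpha$. For $\alpha<1$, $(1-\alpha)D_\alpha(p\|q)=\alpha D_{1-\alpha}(q\|p)$ (van Erven and Harremoës, 2014). Since $D_{1/2}=-2\log(1-h/2)\ge h$, it follows that
$$D_{\min\{\alpha,1\}}(p\|q)\ge\mu\,h(p,q).$$

**(P2)** $I_\alpha(P;W)$ is finite, continuous and concave in $P$ (Csiszár, 1995).

**(P3)** The minimum defining $I_\alpha(P;W)$ is attained at a unique pmf $q_P$, the *centroid*. For every pmf $q$,
$$D_{\min\{\alpha,1\}}(q_P\|q)\le\sum_yP(y)D_\alpha(W_y\|q)-I_\alpha(P;W)\le D_\beta(q_P\|q)$$
(Nakiboğlu, 2019, Lemma 13 and Eq. (7)).

## 3. Splitting via $\alpha$-divergence minimization

We work in the limiting model of Karakos et al. (2008), in which an object of class $y$ is represented by its true feature distribution $W_y$. A node is described by the pmf $P$ of the labels in it. Absent labels are discarded, so that $p_{\min}=\min_yP(y)>0$. For a nonnegative vector $u$ on $\mathcal Y$, put

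$$f_u(q)=\sum_yu(y)D_\alpha(W_y\|q),\qquad F(u)=\min_qf_u(q)=|u|\,I_\alpha(u/|u|;W),$$

with $F(0)=0$. For $u\ne0$, let $q_u$ be the centroid of $u/|u|$. The function $F$ is continuous, concave and positively homogeneous.

**Definition 1.** A *split* of $P$ is a pair $(u,v)$ of nonnegative vectors with $u+v=P$. Its *cost* is $F(u)+F(v)$, and its *gain* and *overlap* are

$$G(u,v)=F(u+v)-F(u)-F(v),\qquad\omega=|u\wedge v|.$$

The largest gain of a split of $P$ is denoted by $G^*$.

The formula for $G$ defines a nonnegative number for any two nonnegative vectors, and we use it in that generality. If $u=\theta Q_1$ and $v=\bar\theta Q_2$ for pmfs $Q_1,Q_2$, the cost is $\theta I_\alpha(Q_1;W)+\bar\theta I_\alpha(Q_2;W)$, which is the criterion of Karakos et al. The supports are disjoint exactly when $\omega=0$. Since $G$ is convex on the set of splits, *some* split with $\omega=0$ attains $G^*$.

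If the rows of $W$ are not all equal, then $G^*>0$. Indeed, choose $y$ with $W_y\ne q_P$, and let $u$ consist of the whole class $y$. Then $F(u)=0$ and $F(v)\le f_v(q_P)$, so that $G(u,v)\ge P(y)D_\alpha(W_y\|q_P)>0$.

When $\alpha=1$, the gain is the Shannon information $I(X;Z)$ between a feature $X$ and the child $Z$ to which its object is sent. That is,

$$G(u,v)=\sum_xR(x)\,d(\pi_x\|\,|u|),\qquad R(x)=\sum_yP(y)W_y(x),\qquad\pi_x=\frac{\sum_yu(y)W_y(x)}{R(x)},\tag{1}$$

where symbols with $R(x)=0$ are omitted.

## 4. Examples

Our examples have three classes, of which the middle one is divided equally. They are variants of the erasure examples of Kurkoski and Yagi (2014) and Bhatt et al. (2021). With $s=\frac12-\omega$, let

$$P=(s,2\omega,s),\qquad u=(s,\omega,0),\qquad v=(0,\omega,s).\tag{2}$$

This split has overlap $\omega$, and we abbreviate its gain to $G$.

### 4.1. A small ambiguous class

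Let $\mathcal X$ have two symbols, let $W_2=(\frac12,\frac12)$, and let $W_3\ne W_1$ be the mirror image of $W_1$. Suppose that $\Delta=D_\alpha(W_2\|W_1)$ is finite, and put $\varphi(t)=F(s,t,0)$, so that $\varphi(t)\le t\Delta$.

The split (2) costs $2\varphi(\omega)$. Isolating class 1 or class 3 costs $\varphi(2\omega)$, and isolating class 2 costs $F(s,0,s)$. As $\omega\to0$, both $F(s,0,s)$ and $G$ tend to $F(\frac12,0,\frac12)>0$. Hence, for small $\omega$,

$$G^*-G=2\varphi(\omega)-\varphi(2\omega)\le2\omega\Delta-\varphi(2\omega).$$

First take $W_1=(\frac23,\frac13)$ and write $q=(\frac23+z,\frac13-z)$. By (P1), $D_\alpha(W_1\|q)\ge\mu z^2$. By convexity and differentiability at $z=0$, $D_\alpha(W_2\|q)\ge\Delta-C|z|$ for a constant $C$. Minimizing over $z$ gives $\varphi(2\omega)\ge2\omega\Delta-O(\omega^2)$.

Next, for $\alpha<\frac12$, take $W_1=(1,0)$ and write $q=(1-z,z)$. Then $D_\alpha(W_1\|q)\ge z$, and

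$$D_\alpha(W_2\|q)=\Delta-\frac{\log\big((1-z)^{1-\alpha}+z^{1-\alpha}\big)}{1-\alpha}\ge\Delta-\frac{z^{1-\alpha}}{1-\alpha}.$$

Minimizing over $z$ gives $\varphi(2\omega)\ge2\omega\Delta-O(\omega^{1/\alpha})$. Thus, for every $\alpha\in(0,\infty)$, there is a fixed $W$ for which

$$G^*/G\le1+O(\omega^\kappa)\qquad(\omega\to0).\tag{3}$$

The first matrix also shows that strict concavity can fail at every order. For $Q=(t,1-2t,t)$ the centroid is uniform, by symmetry and uniqueness. Therefore $I_\alpha(Q;W)=2tD_\alpha(W_1\|W_2)$ is linear in $t$.

### 4.2. Rare informative symbols

Let $\alpha=1$, fix $\omega\in(0,\frac3{10}]$, and take

$$W_1=(1-\varepsilon,\varepsilon,0),\qquad W_2=(1,0,0),\qquad W_3=(1-\varepsilon,0,\varepsilon).$$

For each split considered below, the first symbol contributes $O(\varepsilon^2)$ to (1). Up to terms of this order, the split (2) gains $s\varepsilon\log4$, isolating class 1 or class 3 gains $-s\varepsilon\log(s\bar s)$, and isolating class 2 gains $-s\varepsilon\log(4s^2)$. Since $s\ge\frac15$, we have $s\bar s\le4s^2$. Consequently,

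$$\lim_{\varepsilon\to0}\frac{G^*}G=1-\frac{\log(1-4\omega^2)}{\log4}=1+\frac{2\omega^2}{\log2}+O(\omega^4).\tag{4}$$

## 5. Quantitative justification of the splitting criterion

We now show that the exponent in (3) and the coefficient of $\omega^2$ in (4) are the worst possible.

**Theorem 1.** *Let $\alpha\in(0,\infty)$, and put*

$$c_\alpha=\frac1{2(\kappa-1)(4\beta\kappa)^\kappa}.$$

*For all finite $\mathcal X$ and $\mathcal Y$, all $W$ and $P$, and every split $(u,v)$ of $P$ with overlap $\omega$,*

$$G^*\ge(1+c_\alpha\omega^\kappa)\,G(u,v).\tag{5}$$

*In particular, if the rows of $W$ are not all equal, every split of minimum cost has disjoint supports. For no $\alpha$ can $\kappa=\max\{2,1/\alpha\}$ be replaced by a smaller exponent, whatever positive constant replaces $c_\alpha$.*

**Theorem 2.** *Let $\alpha=1$. In the setting of Theorem 1,*

$$G^*\ge\cosh^{2/3}\!\Big(\omega\sqrt{6/\log2}\Big)\,G(u,v)\ge\Big(1+\frac{2\omega^2}{\log2}\Big)G(u,v).\tag{6}$$

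*The constant $2/\log2$ in the last expression is the largest possible.*

In words, cutting through classes always wastes a definite fraction of the available gain, however close the classes are to one another.

**Corollary 1.** *Let $\alpha\in(0,\infty)$.*

*(a) If the rows of $W$ are not all equal and $G(u,v)\ge(1-\varepsilon)G^*$, then*

$$\omega\le\min\Big\{\Big(\frac{2\varepsilon}{c_\alpha}\Big)^{1/\kappa},\ \frac{2\varepsilon}{c_\alpha}\Big(\frac2{p_{\min}}\Big)^{\kappa-1}\Big\}.$$

*(b) Let $C_k$ be the minimum of $\sum_iF(u_i)$ over all $k$-way splits, that is, over nonnegative vectors $u_1,\dots,u_k$ with sum $P$. For $k\ge2$, any such split satisfies*

$$\sum_iF(u_i)-C_k\ge\frac\gamma{1+\gamma}\,(C_{k-1}-C_k),$$

*where $\gamma=c_\alpha(\omega/(k-1))^\kappa$ and $\omega=1-\sum_y\max_iu_i(y)$. All optimal $k$-way splits have pairwise disjoint supports if and only if $W$ has at least $k$ distinct rows.*

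**Remark 1.** The constant $c_\alpha$ equals $1/(128\beta^2)$ for $\alpha\ge\frac12$. We do not determine the best constant for $\alpha\ne1$.

**Remark 2.** No inequality like (5) holds uniformly over all strictly concave functionals. Replace $I_\alpha$ by

$$J(Q)=1-\max_yQ(y)+\varepsilon\Big(1-\sum_yQ(y)^2\Big),$$

and use (2) with $\omega=\frac16$. At $\varepsilon=0$ this split is optimal, with gain $\frac13$, so $G^*/G\to1$ as $\varepsilon\to0$.

The proofs start by moving the common part of the two children to one side or the other. The idea of comparing a split with two opposite perturbations is standard, and is also used by Karakos et al. (2008).

**Lemma 1.** *Let $I_\alpha$ be replaced by any concave functional $J$ in the definition of $F$. For a split $(u,v)$ and $m=u\wedge v$,*

$$G^*-G(u,v)\ge\tfrac12\big[G(u+m,u-m)+G(v+m,v-m)\big].$$

**Proof.** By homogeneity, $G(u+m,u-m)=2F(u)-F(u+m)-F(u-m)$, and likewise for $v$. Hence the bracket equals $G(u+m,v-m)+G(u-m,v+m)-2G(u,v)$. The first two terms are gains of splits of $P$, so each is at most $G^*$. ∎

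**Remark 3.** Lemma 1 contains the theorem of Karakos et al. If $J$ is strictly concave, $G$ vanishes only on linearly dependent pairs. An optimal split with $m\ne0$ would therefore have both $u$ and $v$ proportional to $m$, and hence gain zero. This is impossible when $|\mathcal Y|\ge2$.

**Proof of Theorem 1.** We need two lemmas on Rényi divergences.

**Lemma 2.** *Let $p$ be a pmf, let $0<\lambda\le1$, and let $\tilde q$ be a vector with $\tilde q\ge\lambda^2p$. Then*

$$D_\beta\big(p\,\big\|\,\tilde q/|\tilde q|\big)\le2\beta\lambda^{-2\beta}\,h(p,\tilde q).$$

**Proof.** Define

$$\chi(t)=\frac{t^{2-2\beta}-1}{\beta-1}+t^2-1,$$

where the fraction is read as $-2\log t$ if $\beta=1$. Apply $\log z\le z-1$ to $\log|\tilde q|$ and, if $\beta>1$, to $\log\sum_x p^\beta\tilde q^{1-\beta}$. This gives

$$D_\beta\big(p\,\big\|\,\tilde q/|\tilde q|\big)\le\sum_{x:\,p(x)>0}p(x)\,\chi\Big(\sqrt{\tilde q(x)/p(x)}\Big)+\sum_{x:\,p(x)=0}\tilde q(x).$$

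We have $\chi(1)=\chi'(1)=0$. For $t\ge\lambda$,

$$\chi''(t)=2(2\beta-1)t^{-2\beta}+2\le4\beta\lambda^{-2\beta}.$$

Thus $\chi(t)\le2\beta\lambda^{-2\beta}(t-1)^2$ for $t\ge\lambda$, and the claim follows. ∎

**Lemma 3.** *Let $p,p'$ be pmfs and let $0<\varepsilon\le1/(4\beta)$. There is a pmf $q$ such that*

$$D_\alpha(w\|q)\le(1-\varepsilon)D_\alpha(w\|p)+\varepsilon D_\alpha(w\|p')\quad\text{for every pmf }w,\tag{7}$$

$$D_\beta(p\|q)\le4\beta\,\varepsilon^{1+\mu}\,h(p,p').\tag{8}$$

**Proof.** Let $r=1/(1+\mu)=\max\{\frac12,1-\alpha\}$, and define, coordinatewise,

$$\tilde q=\big((1-\varepsilon)p^r+\varepsilon p'^{\,r}\big)^{1/r},\qquad q=\tilde q/|\tilde q|.$$

Power means increase with their order. Since $r<1$, this gives $|\tilde q|\le1$, so $q\ge\tilde q$.

If $\alpha<1$, then $r\ge1-\alpha$ gives $q^{1-\alpha}\ge(1-\varepsilon)p^{1-\alpha}+\varepsilon p'^{\,1-\alpha}$, and (7) follows from the convexity of $-\log$. If $\alpha\ge1$, we use $q\ge p^{1-\varepsilon}p'^{\,\varepsilon}$. This yields (7) directly for $\alpha=1$, and by Hölder's inequality for $\alpha>1$.

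For (8), note that $t\mapsto t^{1/(2r)}$ is increasing and concave. Therefore, for $A,B,B'\ge0$,

$$\big|(A+B)^{1/(2r)}-(A+B')^{1/(2r)}\big|\le\big|B^{1/(2r)}-B'^{\,1/(2r)}\big|.$$

Take $A=(1-\varepsilon)p^r$, $B=\varepsilon p'^{\,r}$ and $B'=\varepsilon p^r$. Squaring and summing gives $h(p,\tilde q)\le\varepsilon^{1+\mu}h(p,p')$. Finally, $\tilde q\ge(1-\varepsilon)^2p$ and $(1-\varepsilon)^{2\beta}\ge1-2\beta\varepsilon\ge\frac12$. Lemma 2 with $\lambda=1-\varepsilon$ gives (8). ∎

We return to the theorem, which is trivial for $\omega=0$. Let $\omega>0$, so that $u$, $v$ and $m=u\wedge v$ are nonzero, and put

$$h_u=h(q_u,q_m),\qquad h_v=h(q_v,q_m).$$

We first bound the gain from above. Let $q$ be the normalization of $q_u\vee q_v$. Use $F(P)\le f_u(q)+f_v(q)$, then (P3), then Lemma 2 with $\lambda=1$. Since $q_u\vee q_v$ is within $h$-distance $h(q_u,q_v)$ of both $q_u$ and $q_v$, we obtain

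$$G(u,v)\le|u|D_\beta(q_u\|q)+|v|D_\beta(q_v\|q)\le2\beta\,h(q_u,q_v)\le4\beta(h_u+h_v).\tag{9}$$

The last step is the triangle inequality for $\sqrt h$.

We next bound the right side of Lemma 1 from below. Choose

$$\varepsilon=\Big(\frac\omega{4\beta\kappa}\Big)^{\kappa-1}\le\frac1{4\beta},$$

and now let $q$ be given by Lemma 3 with $p=q_u$ and $p'=q_m$. The number $f_m(q_u)$ is finite because $m\le u$. By (P3) and (P1), $f_m(q_u)-F(m)\ge\mu\omega h_u$. Hence (7) gives

$$f_m(q)\le f_m(q_u)-\varepsilon\mu\omega h_u.$$

By (P3), (8) and $|u|\le1$,

$$f_u(q)\le F(u)+4\beta\varepsilon^{1+\mu}h_u.$$

Moreover,

$$F(u+m)\le f_u(q)+f_m(q),\qquad F(u-m)\le f_{u-m}(q_u)=F(u)-f_m(q_u).$$

Combining these four inequalities, and using $4\beta\varepsilon^\mu=\omega/\kappa$, we find

$$G(u+m,u-m)\ge\varepsilon h_u\big(\mu\omega-4\beta\varepsilon^\mu\big)=\frac{\varepsilon\,\omega\,h_u}{\kappa(\kappa-1)}=8\beta c_\alpha\omega^\kappa h_u.$$

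The same bound holds with $v$ in place of $u$. Lemma 1 and (9) now give

$$G^*-G(u,v)\ge4\beta c_\alpha\omega^\kappa(h_u+h_v)\ge c_\alpha\omega^\kappa G(u,v),$$

which is (5). If the rows are not all equal, then $G^*>0$, so an optimal split must have $\omega=0$. The optimality of the exponent follows from (3). ∎

**Proof of Theorem 2.** We derive a differential inequality for the gain along the segment used in Lemma 1. It rests on the following scalar estimate. Put $K=4/\log2=5.77\ldots$, and for $\tau\in(0,1)$ and $\pi\in[0,1]$ write

$$\delta=\pi-\tau,\qquad\nu=\tau\bar\tau,\qquad L=\log\frac{\pi\bar\tau}{\bar\pi\tau}.$$

The products $\pi\bar\pi L$ and $\pi\bar\pi L^2$ are taken to be zero at $\pi\in\{0,1\}$.

**Lemma 4.** *For each $\tau\in(0,1)$ there is a real number $a$ such that, for all $\pi\in[0,1]$,*

$$\frac{\delta^2}{\nu^2}-\frac a\nu\,(\pi\bar\pi L-\delta)-\frac{a^2}4\,\pi\bar\pi L^2\ge\Big(K+\frac{a^2}2\Big)d(\pi\|\tau).\tag{10}$$

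**Proof.** The inequality is invariant under $(\pi,\tau,a)\mapsto(\bar\pi,\bar\tau,-a)$, so we may assume $\tau\ge\frac12$. Set

$$a=\begin{cases}(8-K)(\tau-\frac12),&\tau\le1/\sqrt2,\\0,&\tau>1/\sqrt2,\end{cases}\qquad b=\frac a\nu,\qquad K'=K+\frac{a^2}2.$$

For $\tau\le1/\sqrt2$ we have $\tau-\frac12\le\nu$. Thus, in both cases, $0\le b\le8-K\le K'/2$.

For $0<\pi<1$, $|L|\le|2\sinh(L/2)|=|\delta|/\sqrt{\pi\bar\pi\nu}$, so $\pi\bar\pi L^2\le\delta^2/\nu$. It therefore suffices to prove

$$\Xi(\pi):=K'd(\pi\|\tau)+b(\pi\bar\pi L-\delta)\le\delta^2\Big(\frac1{\nu^2}-\frac{a^2}{4\nu}\Big).\tag{11}$$

Differentiation in $\pi$ gives $\Xi(\tau)=\Xi'(\tau)=0$ and

$$\Xi''=\frac{K'+b}\pi+\frac{K'-b}{\bar\pi}-2bL,\qquad\Xi''''=\frac{2(K'+b)}{\pi^3}+\frac{2b}{\pi^2}+\frac{2(K'-b)}{\bar\pi^3}-\frac{2b}{\bar\pi^2}.$$

The last expression is nonnegative because $K'-b\ge b\ge0$. Hence $\Xi''$ is convex, and so is

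$$\frac{\Xi(\pi)}{\delta^2}=\int_0^1(1-t)\,\Xi''(\tau+t\delta)\,dt.$$

This ratio extends continuously to $[0,1]$, so (11) needs to be checked only at $\pi=1$ and $\pi=0$. With $\rho(t)=1/t+Kt\log t$, these two cases read

$$\rho(\tau)+a\ge a^2\Big(\frac{\bar\tau}4+\frac\tau2\log\frac1\tau\Big),\qquad\rho(\bar\tau)-a\ge a^2\Big(\frac\tau4+\frac{\bar\tau}2\log\frac1{\bar\tau}\Big).\tag{12}$$

Both right sides are at most $a^2(\frac14+\frac1{2e})\le a^2/2$. The function $\rho$ satisfies

$$\rho(\tfrac12)=\rho(1/\sqrt2)=0,\qquad\rho'(\tfrac12)=K-8,\qquad\rho''(t)=\frac2{t^3}+\frac Kt>7\quad(0<t\le1).$$

If $\tau\le1/\sqrt2$, Taylor's theorem at $\frac12$ shows that both left sides of (12) are at least $\frac72(\tau-\frac12)^2$. This is at least $a^2/2$, since $(8-K)^2<7$. If $\tau>1/\sqrt2$, then $a=0$, and (12) holds because the convex function $\rho$ is nonnegative outside the interval between its two zeros. ∎

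To prove (6), we may assume $\omega>0$ and $G(u,v)>0$. Put $\theta=|u|$ and $m=u\wedge v$, and define

$$g(\theta+t\omega)=G(u+tm,v-tm),\qquad-1\le t\le1.$$

The function $g$ is continuous, convex and at most $G^*$. By (1),

$$g(\tau)=\sum_xR(x)\,g_x(\tau),\qquad g_x(\tau)=d(\pi_x(\tau)\|\tau),$$

where each $\pi_x$ is an affine function with values in $[0,1]$. On the open interval $|\tau-\theta|<\omega$, we have $0<\tau<1$, and each $\pi_x$ either stays in $(0,1)$ or is identically $0$ or $1$. In particular, $g$ is smooth there.

Fix $\tau$ in this interval, and take $a$ from Lemma 4. If $\pi=\pi_x(\tau)\in(0,1)$ and $\sigma$ is the slope of $\pi_x$, then

$$g_x'=\sigma L-\frac\delta\nu,\qquad g_x''=\frac{\sigma^2}{\pi\bar\pi}-\frac{2\sigma}\nu+\frac{\delta^2+\pi\bar\pi}{\nu^2}.$$

Minimizing over $\sigma$ gives

$$g_x''-ag_x'\ge-\pi\bar\pi\Big(\frac1\nu+\frac{aL}2\Big)^2+\frac{\delta^2+\pi\bar\pi}{\nu^2}+\frac{a\delta}\nu,$$

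which is the left side of (10). If $\pi_x$ is identically $0$ or $1$, then $g_x''-ag_x'=\delta^2/\nu^2+a\delta/\nu$, which is again the left side of (10).

Since $a$ does not depend on $x$, summing over $x$ gives $g''-ag'\ge(K+a^2/2)g$. We eliminate $a$ by completing a square:

$$gg''+\tfrac12(g')^2\ge Kg^2+\tfrac12(ag+g')^2\ge Kg^2.$$

Therefore $\psi=g^{3/2}$ satisfies $\psi''\ge\lambda^2\psi$ wherever $g>0$, with $\lambda^2=3K/2=6/\log2$.

Exchanging $u$ and $v$ if necessary, assume $g'(\theta)\ge0$. By convexity, $g\ge g(\theta)>0$ on $[\theta,\theta+\omega]$. For $0\le t<\omega$, variation of constants gives

$$\psi(\theta+t)=\psi(\theta)\cosh\lambda t+\psi'(\theta)\frac{\sinh\lambda t}\lambda+\int_0^t\frac{\sinh\lambda(t-z)}\lambda\,(\psi''-\lambda^2\psi)(\theta+z)\,dz.$$

The last two terms are nonnegative. Letting $t\uparrow\omega$ proves the first inequality in (6). The second follows, with $z=K\omega^2$, from

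$$(1+z/2)^{3/2}\le1+\frac{3z}4+\frac{3z^2}{32}\le\cosh\sqrt{3z/2}.$$

By (4), no constant larger than $2/\log2$ is valid for all $\omega$. ∎

**Proof of Corollary 1.** (a) Since $c_\alpha\omega^\kappa\le1$, inequality (5) implies

$$G(u,v)\le\big(1-\tfrac12c_\alpha\omega^\kappa\big)G^*.\tag{13}$$

This gives the first bound, because $G^*>0$.

For the second, let $m=u\wedge v$ and let $T$ be uniform on $(0,\frac12)$. Form a random split $(u_T,v_T)$ as follows. If $m(y)>TP(y)$, divide class $y$ equally. Otherwise, send it wholly to the child that holds more of it in $(u,v)$. The first event has probability $2m(y)/P(y)$. Hence the random split has mean $(u,v)$, and its overlap $\omega_T$ has mean $\omega$. Also, $\omega_T$ is either zero or at least $p_{\min}/2$. By convexity and (13),

$$G(u,v)\le\mathbb E\,G(u_T,v_T)\le\big(1-\tfrac12c_\alpha(p_{\min}/2)^{\kappa-1}\omega\big)G^*.$$

(b) We have

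$$\sum_{i<j}|u_i\wedge u_j|\ge\omega,\qquad\sum_{i<j}|u_i+u_j|=k-1.$$

Thus some pair with $u_i+u_j\ne0$ satisfies $|u_i\wedge u_j|/|u_i+u_j|\ge\omega/(k-1)$.

Let $E=\sum_lF(u_l)-C_k$. By Theorem 1 and homogeneity, splitting $u_i+u_j$ optimally lowers the cost by at least $\gamma G(u_i,u_j)$. Hence $E\ge\gamma G(u_i,u_j)$. Merging the two cells instead gives a $(k-1)$-way split, so $G(u_i,u_j)\ge C_{k-1}-C_k-E$. These two inequalities give the stated bound.

If $W$ has at least $k$ distinct rows, then every $(k-1)$-way split has a cell containing two distinct rows. Splitting that cell optimally lowers the cost strictly, by Section 3. Hence $C_{k-1}>C_k$, and $E=0$ forces $\omega=0$. If $W$ has fewer than $k$ distinct rows, grouping the labels by their rows gives cost zero with at most $k-1$ cells. Halving a nonempty cell then produces an optimal $k$-way split with overlapping supports. ∎
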